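# How Far Ahead Must an Agent Predict? The Optimal Regret of Finite-Order Joint Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can jointly predict the next $\tau$ outcomes of its actions can use those predictions to explore. We determine how well it can do so, for every $\tau$, in Bernoulli bandits with a fixed number of arms and a fixed reward gap. Let $m=\lfloor\tau/2\rfloor$. Among all rules that map the current $\tau$th-order prediction to a randomized action, the minimax Bayes regret is of order $(m+2)(T^{1/(m+2)}-1)$, uniformly in $\tau$ and the horizon $T$. Thus every fixed order forces polynomial regret, even with exact predictions, and logarithmic regret is attainable if and only if $\tau=\Omega(\log T)$. If the rule does not know the horizon, the optimal exponent is $(m+2-\sqrt{m^2+4m})/2$, which is $(3-\sqrt5)/2$ for pairwise predictions. Both rates are attained by rules that use two predictive statistics per arm.

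## 1 Introduction

Many agents consist of a predictor, which learns from data, and a decision rule, which turns predictions into actions. The designer of such an agent must choose how many future outcomes the predictor should model jointly.

Wen et al. (2021) connected this choice to exploration. They gave an approximate Thompson sampling algorithm for $K$-armed Bernoulli bandits that is driven by $\tau$th-order predictions. When the predictions are exact, their Theorem 5.1 bounds its Bayes regret by
$$\sqrt{\tfrac12KT\log K}+\frac{KT}{\sqrt{2\tau}}.$$
Valdettaro et al. (2026) reduced the second term to $T\sqrt{\log K/(2\tau)}$ with a simpler algorithm. Both bounds are linear in $T$ for fixed $\tau$. Neither says how much of the loss comes from the algorithm and how much from the limited order of the predictions.

We answer this question for problems in which the best arm leads the others by a gap. Unrestricted algorithms have logarithmic regret on these problems. We prove lower bounds for all rules that act on the current prediction, and we construct rules that match them. For a fixed gap and a fixed number of arms, the optimal exponents of $T$ are as follows.

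| Order $\tau$ | 1 | 2, 3 | 4, 5 | 6, 7 | $2m,\ 2m+1$ |
|---|---|---|---|---|---|
| Known horizon | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $\frac1{m+2}$ |
| Unknown horizon | $1$ | $\frac{3-\sqrt5}{2}$ | $2-\sqrt3$ | $\frac{5-\sqrt{21}}2$ | $\frac{m+2-\sqrt{m^2+4m}}{2}$ |

Each even order improves on the previous order by a power of $T$. Each odd order after the first leaves the rate unchanged. Our bounds are uniform in $\tau$, so they also identify the order at which predictions become as useful as the whole posterior, up to constant factors.

Section 2 defines the model and gives an example. Section 3 states the results, presents the optimal rules, and sketches the arguments. Section 4 discusses related work and Section 5 concludes. Complete proofs are in the appendices.

## 2 Deciding from joint predictive distributions

### 2.1 Problem formulation

There are $K\ge2$ arms. Their means $p\in[0,1]^K$ are drawn from a prior, which may correlate the arms. Given $p$, the successive plays of arm $a$ return independent $\mathrm{Ber}(p_a)$ rewards $Y_{a,1},Y_{a,2},\dots$.

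Let $A_t$ be the action at time $t=0,1,\dots$, let $H_t$ be the history before that action, and let $N_{t,a}$ count the plays of $a$ in $H_t$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $H_t$. With $A^*=\min\arg\max_a p_a$, the Bayes regret is
$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\mathbb E[p_{A^*}-p_{A_t}].$$
A prior is *$\Delta$-separated* if, almost surely, $p_{A^*}-p_a\ge\Delta$ for every $a\ne A^*$. Throughout, $0<\Delta\le1/8$, logarithms are natural, and $c,C$ denote positive absolute constants, which we have not optimized.

### 2.2 Decision rules

Following Wen et al. (2021), let $\tilde{\mathbf Y}_{1:\tau}\in\{0,1\}^{K\times\tau}$ consist of $\tau$ fresh outcomes of every arm. The $\tau$th-order predictive distribution is
$$P^\tau_t=\mathbb P(\tilde{\mathbf Y}_{1:\tau}\in\cdot\mid H_t).$$
Its entries are posterior expectations of the polynomials $\prod_a p_a^{j_a}(1-p_a)^{\tau-j_a}$. Knowing it is therefore equivalent to knowing every mixed moment $\mathbb E_t\prod_ap_a^{j_a}$ with $0\le j_a\le\tau$.

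An *order-$\tau$ rule* is an arbitrary map $\pi$ from distributions on $\{0,1\}^{K\times\tau}$ to distributions on arms. It plays $A_t\sim\pi(P_t^\tau)$. The rule sees the entire predictive distribution exactly and has unlimited computation. We evaluate it by
$$R_\pi(T)=\sup_{\Delta\text{-separated priors}}\mathrm{Regret}(T).$$

Like Thompson sampling, such a rule keeps no state of its own. Some restriction of this kind is needed to measure the value of predictions. A rule that stores the history can ignore the predictor. A rule that knows the time elapsed since the task began can explore on a fixed schedule and then act greedily.

### 2.3 Low-order vs. high-order predictions

Suppose that one arm has known mean $3/4$ and the other is a coin. Under belief A, the coin's bias is $1/2\pm\sigma$ with equal probabilities, for a small $\sigma$. Under belief B, its bias is $0$ or $1$ with probability $2\sigma^2$ each, and $1/2$ otherwise.

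These beliefs have the same first three moments, so they make identical predictions about three tosses. Under A the coin is certainly inferior. Under B it may be the best arm.

A heuristic calculation suggests the cost of this ambiguity. A rule that tries the coin with probability $q$ loses about $\sigma^2\min\{T,1/q\}$ under B. Under A, it takes about $\sigma^{-2}$ tosses to change the belief substantially, so the rule loses about $\min\{qT,\sigma^{-2}\}$. If $\sigma^{-2}=T^{1/3}$, one of these losses is at least of order $T^{1/3}$. A proof must also handle rules whose $q$ changes arbitrarily after each toss.

## 3 Relating prediction order to regret

From now on, $m=\lfloor\tau/2\rfloor$.

### 3.1 Known horizon

For $x\ge1$, define
$$\Lambda_m(x)=(m+2)\left(x^{1/(m+2)}-1\right).$$
As $m$ grows, this decreases from $2(\sqrt x-1)$ to $\log x$.

**Theorem 3.1.** *For all $\tau\ge1$ and $T\ge K/\Delta^4$,*
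$$c\,\frac K\Delta\,\Lambda_m\!\left(\frac{T\Delta^4}{K}\right)\ \le\ \inf_{\pi}R_\pi(T)\ \le\ C\,\frac K\Delta\,\Lambda_m(T),$$
*where the infimum is over order-$\tau$ rules. The rule attaining the upper bound does not depend on $\Delta$.*

To compare the two sides, put $b=K/\Delta^4$. We have
$$\Lambda_m(T)=b^{1/(m+2)}\Lambda_m(T/b)+\Lambda_m(b).$$
For $T\ge b^2$, the bounds therefore differ by a factor of at most $Cb^{1/(m+2)}$. This is at most $C\sqrt b$ for every order, and is bounded by an absolute constant once $m\ge\log b$.

Moreover, $\Lambda_m(T)/\log T=(e^x-1)/x$, where $x=\log T/(m+2)$. This gives the following thresholds.

**Corollary 3.2.** *Fix $K$ and $\Delta$. The optimal regret is $\Theta(\Lambda_m(T))$, uniformly in $\tau$. It is $O(\log T)$ if and only if $\tau=\Omega(\log T)$. It is polylogarithmic in $T$ if and only if $\tau=\Omega(\log T/\log\log T)$.*

### 3.2 Unknown horizon

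We next require a single rule to work at every horizon. For $m\ge1$, define
$$\alpha=\frac{m+2-\sqrt{m^2+4m}}2,\qquad \beta=\frac1{1-\alpha}.$$
These satisfy
$$(1-\alpha)^2=m\alpha,\qquad \frac1\alpha=m\beta+1,\qquad \alpha\le\frac{3-\sqrt5}{2},\qquad 1<\beta<2. \tag{1}$$

**Theorem 3.3.** *Let $\tau\ge2$.*

*(a) Every order-$\tau$ rule satisfies, for infinitely many $T$,*
$$R_\pi(T)\ge c\,\frac{Km}{\Delta}\left(\frac{T\Delta^4}K\right)^{\alpha}.$$

*(b) There is an order-$\tau$ rule, depending only on $K$ and $m$, such that for all $T$ and $\Delta$,*
$$R_\pi(T)\le C\,\frac K\Delta\left[m(1+T\Delta^2)^\alpha+\log K\right].$$
*Under every prior, separated or not, this rule has regret at most $C\sqrt{T\,((Km)^\beta+K\log K)}$.*

*For $\tau=1$, every rule satisfies $\limsup_{T}R_\pi(T)/T>0$.*

Theorem 3.3 shows how far the bound of Wen et al. can be improved at fixed order, without knowledge of the horizon. Linear regret is unavoidable with marginals. It disappears at $\tau=2$, where our rule has regret $O(K^{0.81}\sqrt T)$ under every prior. However, no finite order recovers a logarithmic guarantee on separated problems.

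### 3.3 Rules with additional knowledge

The lower bounds above choose the prior after the rule. The same obstruction holds for a single known distribution of tasks if the predictor has side information, as in the informed bandits of Cai et al. (2024). Here the predictor observes a variable $Z$ at time zero, and the rule receives $\mathbb P(\tilde{\mathbf Y}_{1:\tau}\in\cdot\mid Z,H_t)$.

**Proposition 3.4.** *Let $K=2$, $\tau\ge1$ and $T\ge2/\Delta^4$. There is a finitely supported law of $(Z,p)$, with $p$ $\Delta$-separated, under which every order-$\tau$ rule has regret at least $c\,\Lambda_m(T\Delta^4/2)/\Delta$. This includes rules designed for that law.*

A clock also does not help if the task can start at an arbitrary reading. The lower bounds in Theorems 3.1 and 3.3 hold for time-dependent rules $(\pi_t)$ when the supremum defining $R_\pi$ also ranges over the starting time. See Appendix A.2.

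### 3.4 Optimal rules

Both upper bounds use the following algorithm. Its input is a nondecreasing function $\phi:[0,\infty]\to[0,1/K]$ that is positive away from zero.

> **Algorithm 1: Moment-ratio exploration.** At each time $t$:
>
> 1. From $P_t^\tau$, compute $\mu_a=\mathbb E_tp_a$ and $s_a=(\mathbb E_t(p_a-\mu_a)^{2m})^{1/(2m)}$ for each arm.
> 2. Let $g=\min\arg\max_a\mu_a$ and $G_a=\mu_g-\mu_a$.
> 3. Let $U_a=(2s_a/G_a)^{2m}$, with $U_a=\infty$ if $G_a=0$.
> 4. Play each $a\neq g$ with probability $\phi(U_a)$. Play $g$ with the remaining probability.

When $m=0$, we use a constant $\phi$ and do not compute $s_a$ or $U_a$.

For Theorem 3.1, put $z=T^{1/(m+2)}$ and take
$$\phi(y)=\begin{cases}1/K,& m\ge1\text{ and }y\ge z^{-m},\\ \min\{1/K,\ z/T\},&\text{otherwise.}\end{cases}\tag{2}$$
If $m>\log T$, we first replace $m$ by $\lfloor\log T\rfloor$.

For Theorem 3.3, take
$$\phi(y)=\min\{1/K,\ y^\beta\}.\tag{3}$$
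With pairwise predictions, this rule tries a non-greedy arm with probability
$$\min\left\{\frac1K,\ \left(\frac{2\times\text{posterior standard deviation}}{\text{gap in posterior means}}\right)^{1+\sqrt5}\right\}.$$
Neither rule uses dependence between arms, although the guarantees allow arbitrary dependence.

### 3.5 Proof sketch

For the lower bounds, we give each inferior arm a prior on $2m+1$ closely spaced points. With constant probability, every posterior reached during the arm's first $n\approx(m+1)z/\Delta^2$ plays has a *twin*. The twin has the same first $2m+1$ moments, but makes the arm optimal with probability about $(Cz)^{-m}$.

Each twin is itself an admissible prior. A rule must therefore either lose on some twin or keep returning to the inferior arm. Suppressing dependence on $K$, $\Delta$ and $m$, we obtain for every $S$ and $z$:
$$R_\pi(S)\gtrsim z^{-m}S\qquad\text{or}\qquad R_\pi(zS)\gtrsim z.$$
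Setting $zS=T$ and balancing gives the exponent $1/(m+2)$. If the rule must guarantee an exponent $\alpha$ at both horizons, taking $S\approx z^{m/(1-\alpha)}$ forces $m\alpha\ge(1-\alpha)^2$.

For the upper bounds, let $w_a$ be the posterior probability that arm $a$ is optimal. The rule cannot compute $w_a$. However, every arm that matters to our bound on the greedy action's regret satisfies $U_a\ge w_a(1-w_a)$. We build a concave potential from $\phi$ whose expected decrease pays for that regret. The remaining regret is the cost of exploration, which we bound using the decay of $s_a$.

## 4 Related work

The prediction model and the question come from Wen et al. (2021). The closest later work is Valdettaro et al. (2026), who prove the sample-mean bound conjectured there, for exact predictions. They also show that their two algorithms can incur linear regret. In our terms, those algorithms are particular rules of orders $\tau$ and $\tau+1$. Cai et al. (2024) generate all missing outcomes and bound regret by prediction loss. Osband et al. (2022) study the order needed to distinguish predictors in an evaluation. We know of no earlier characterization of optimal regret as a function of prediction order.

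The relation between multi-step predictions and posterior moments is classical. Polson and Zantedeschi (2026) use it to show that posterior means do not identify multi-step predictions. Placing mass at a distant point while preserving moments is the Chebyshev–Markov problem (Karlin and Studden, 1966). Moment matching is a standard source of lower bounds in estimation (Lepski et al., 1999), and Megow et al. (2026) apply it to robust search. Our construction must match moments along a whole trajectory of posteriors. Gore and Kalyanakrishnan (2026) rule out polylogarithmic regret under a different restriction, in which an arm's index uses only its own history and changes only when it is played.

Exploring with probabilities that decay polynomially in an estimated gap goes back to Abe and Long (1999). Foster and Rakhlin (2020) show that a horizon-tuned rule of this kind obtains $\sqrt T$-type regret from mean predictions alone. Our potential argument follows the information-ratio method of Russo and Van Roy (2016) and its extension to general potentials by Lattimore and Szepesvári (2019). Lemma A.3 is a standard logarithmic lower bound in the style of Lai and Robbins (1985) and Bubeck et al. (2013), included for completeness.

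## 5 Conclusion

On separated Bernoulli bandits, joint predictions form a strict hierarchy. Every two additional steps of prediction reduce the optimal regret by a power of the horizon. With a known horizon, order $\Theta(\log T)$ is necessary and sufficient for logarithmic regret.

The results have three limitations. At small orders, our bounds differ by polynomial factors in $K$ and $1/\Delta$. The upper bounds assume exact predictions. Finally, the lower bounds do not cover a rule tailored to one prior when the predictor has no side information, since such a rule may be able to decode the history from exact predictions.

# Appendices

## A Proofs for the lower bounds

### A.1 The construction

Fix $z\ge1$ and set
$$\kappa=10^6,\qquad n=\left\lceil\frac{(m+1)z}{\Delta^2}\right\rceil,\qquad h=\frac{\Delta}{20\sqrt z},\qquad \eta=\frac12(\kappa z)^{-m}.$$
Note that $n\le2(m+1)z/\Delta^2$.

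Let $\rho$ be uniform on the points $x_i=\frac12+ih/m$, for $i=-m,\dots,m$. If $m=0$, let $\rho=\delta_{1/2}$. Under the *baseline prior*, $p_1=\frac12+2\Delta$, and $p_2,\dots,p_K$ are independent with law $\rho$. This prior is $\Delta$-separated.

For a binary string $y$, let $\rho_y$ be the posterior obtained from $\rho$ after observing $y$, and let $\sigma(y)=\sum_i(2y_i-1)$. Call $y$ *typical* if its length is less than $n$ and
$$|\sigma(y)|\le2hn+2\sqrt n.$$
Given $p_k=\frac12+u$ with $|u|\le h$, the variables $2Y_{k,i}-1$ are independent, with mean $2u$ and variance at most $1$. Kolmogorov's maximal inequality gives, for each $k\ge2$,
$$\mathbb P\big((Y_{k,1},\dots,Y_{k,j})\text{ is typical for all }0\le j<n\big)\ge\tfrac34.\tag{4}$$

**Lemma A.1.** *For every typical $y$, there is a probability measure $\rho_y'$ on $\operatorname{supp}\rho\cup\{\frac12\pm3\Delta\}$ that has the same moments as $\rho_y$ through degree $2m+1$ and gives mass $\eta$ to $\frac12+3\Delta$.*

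*Proof.* For $m=0$, take the uniform law on $\{\frac12\pm3\Delta\}$. Suppose that $m\ge1$, so that $nh^2\le3m/400$.

Let $y$ have length $j<n$. Its log-likelihood at $\frac12+u$, relative to $\frac12$, is
$$\sigma(y)\operatorname{artanh}(2u)+\tfrac j2\log(1-4u^2).$$
For $|u|\le h$, the absolute value of this expression is at most
$$3h|\sigma(y)|+3nh^2\le9nh^2+6h\sqrt n\le0.6\,m.$$
Hence, for every $i$,
$$\rho_y(x_i)\ge\frac{e^{-1.2m}}{2m+1}\ge(3e^{1.2})^{-m}\ge10^{-m}.\tag{5}$$

Let $\ell_i$ be the Lagrange polynomials of degree $2m$ for the nodes $x_i$. Define
$$c_i=\ell_i(\tfrac12+3\Delta)+\ell_i(\tfrac12-3\Delta),\qquad \lambda=\delta_{1/2+3\Delta}+\delta_{1/2-3\Delta}-\sum_ic_i\delta_{x_i}.$$
By interpolation, the signed measure $\lambda$ integrates every polynomial of degree at most $2m$ to zero. It is symmetric about $\frac12$, so it also integrates $(x-\frac12)^{2m+1}$ to zero.

Using $(m+i)!\,(m-i)!\ge(m!)^2\ge(m/e)^{2m}$, we get
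$$|\ell_i(\tfrac12\pm3\Delta)|\le\frac{(4\Delta)^{2m}}{(h/m)^{2m}(m+i)!\,(m-i)!}\le\left(\frac{4e\Delta}h\right)^{2m}\le(10^5z)^m.$$
Thus $\eta|c_i|\le10^{-m}$. By (5), $\rho_y'=\rho_y+\eta\lambda$ is nonnegative, and it has the required properties. ∎

### A.2 A tradeoff between two horizons

**Lemma A.2.** *For every order-$\tau$ rule and every integer $S\ge1$,*
$$R_\pi(S)>\frac{\eta\Delta S}2\qquad\text{or}\qquad R_\pi(8nS)\ge\frac{(K-1)\Delta n}2\ge\frac{K(m+1)z}{4\Delta}.$$

*Proof.* Assume that $R_\pi(S)\le\eta\Delta S/2$, and fix $k\ge2$. Under the baseline prior, every posterior has the form
$$\nu=\delta_{1/2+2\Delta}\otimes\rho_{y_2}\otimes\dots\otimes\rho_{y_K}.$$
Suppose that $y_k$ is typical. Form $\nu'$ by replacing $\rho_{y_k}$ with $\rho'_{y_k}$. Then $\nu'$ is $\Delta$-separated.

Compare runs of $\pi$ started from $\nu$ and from $\nu'$. Until arm $k$ is played, their posteriors after any common history are products that differ only in the $k$th factor. Since $\tau\le2m+1$, their predictions coincide. So the event that $k$ is not played in the first $S$ steps has the same probability $q$ in both runs. This event is independent of $p_k$.

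Under $\nu'$, arm $k$ is optimal with probability $\eta$. The regret over $S$ steps is therefore at least $q\eta\Delta S$, and so $q\le1/2$.

This holds whatever the strings of the other arms are, and $y_k$ stays fixed until $k$ is played. Apply it to successive blocks of $S$ steps. From any baseline history with $y_k$ typical, the expected number of steps up to and including the next play of $k$ is at most $2S$.

For $0\le j<n$, let $W_j$ be this number of steps, counted from just after the $j$th play of $k$ (from time zero if $j=0$). Set $W_j=0$ if that play never occurs or the string at that time is not typical. Then $\mathbb E\sum_jW_j\le2nS$, so $\sum_jW_j\le8nS$ with probability at least $3/4$.

Together with (4), this shows that arm $k$ is played at least $n$ times in the first $8nS$ steps with probability at least $1/2$. Each play costs at least $\Delta$. Summing over $k\ge2$ proves the lemma. ∎

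For a time-dependent rule evaluated over all starting times, start the run from $\nu'$ at the current clock reading. The proof is otherwise unchanged.

### A.3 Proof for the lower bound in Theorem 3.1

For very large orders, we use the following standard bound.

**Lemma A.3.** *There is a finitely supported $\Delta$-separated prior under which every policy, with unrestricted access to the history, satisfies*
$$\mathrm{Regret}(T)\ge\frac{K-1}{24\Delta}\log\frac{T\Delta^2}{4K}.$$

*Proof.* Let $p^0=(\frac12+\Delta,\frac12,\dots,\frac12)$. For $k\ge2$, obtain $p^k$ by raising coordinate $k$ to $\frac12+2\Delta$. Give $p^0$ mass $1/2$ and divide the remaining mass equally among the $p^k$.

Let $R$ be the Bayes regret, $R_k$ the regret under $p^k$, and $n_k$ the expected number of plays of $k$ under $p^0$. By the chain rule, the KL-divergence between the laws of the history under $p^0$ and $p^k$ is
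$$-\tfrac{n_k}2\log(1-16\Delta^2)\le11\Delta^2n_k.$$
The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With $E=\{N_{T,k}>T/2\}$, it gives
$$R_0+R_k\ge\tfrac14T\Delta\,e^{-11\Delta^2n_k}.$$
Put $y=2R\Delta/(K-1)$. Since $\Delta\sum_{k\ge2}n_k=R_0\le2R$, the average of $\Delta^2n_k$ over $k\ge2$ is at most $y$. Averaging the last display and applying Jensen's inequality gives $2R\ge\frac14T\Delta e^{-11y}$. Hence
$$e^{12y}\ge ye^{11y}\ge \frac{T\Delta^2}{4K},$$
which is the claim. ∎

Now put $\bar T=T\Delta^4/K\ge1$ and $z=\bar T^{1/(m+2)}/(4\kappa)$.

**Case $z<1$.** The inequality $e^x-1\le xe^x$ gives $\Lambda_m(\bar T)\le4\kappa\log\bar T$. Since $T\Delta^2/(4K)\ge\bar T$, Lemma A.3 proves the bound.

**Case $z\ge1$.** We have
$$T\ge\frac{(4\kappa z)^{m+2}}{\Delta^2}\ge\frac{16(m+1)z}{\Delta^2}\ge8n.$$
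Let $S=\lfloor T/(8n)\rfloor$, so that $S\ge T/(16n)\ge T\Delta^2/(32(m+1)z)$. Using $4^m\ge(m+1)^2$,
$$\frac{\eta\Delta S}2\ge\frac K\Delta\cdot\frac{\bar T}{128(m+1)z(\kappa z)^m}=\frac K\Delta\cdot\frac{4^m\kappa^2z}{8(m+1)}\ge\frac{K(m+1)z}{\Delta}.\tag{6}$$
Regret is nondecreasing in the horizon. Either alternative in Lemma A.2 therefore gives
$$R_\pi(T)\ge\frac{K(m+1)z}{4\Delta}\ge\frac{K}{32\kappa\Delta}\Lambda_m(\bar T).\qquad∎$$

### A.4 Proof for the lower bounds in Theorem 3.3

Let $m\ge1$. For any $z\ge1$, apply Lemma A.2 with
$$\xi=(2m/\eta)^\beta=\big(4m(\kappa z)^m\big)^\beta,\qquad S=\lceil K\xi/\Delta^2\rceil.$$

Suppose the first alternative holds. Since $(S\Delta^2/K)^{1-\alpha}\ge2m/\eta$,
$$R_\pi(S)>\frac K\Delta\cdot\frac\eta2\cdot\frac{S\Delta^2}K\ge\frac{Km}\Delta\left(\frac{S\Delta^2}K\right)^\alpha\ge\frac{Km}\Delta\left(\frac{S\Delta^4}K\right)^\alpha.$$

Suppose the second alternative holds, and put $T=8nS$. Then $T\Delta^4/K\le32(m+1)z\xi$. By (1), we have $m\alpha\beta=1-\alpha$, $\alpha\le1/(m+1)$ and $\alpha\beta\le1/m$. Consequently,
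$$\left(\frac{T\Delta^4}K\right)^\alpha\le\big(32(m+1)\big)^{1/(m+1)}(4m)^{1/m}\kappa^{1-\alpha}z\le32\kappa z.$$
It follows that
$$R_\pi(T)\ge\frac{Km}{128\kappa\Delta}\left(\frac{T\Delta^4}K\right)^\alpha.$$
Both horizons tend to infinity with $z$, which proves part (a).

For $\tau=1$, we have $\eta=1/2$ for every $z$. If $R_\pi(S)>\Delta S/4$ for all $S$, the claim holds. Otherwise, fix an $S$ for which this fails and let $z\to\infty$. Lemma A.2 gives $R_\pi(8nS)/(8nS)\ge\Delta/(16S)$ for arbitrarily large $n$. ∎

### A.5 Proof for Proposition 3.4

Choose $z$ as in Appendix A.3. If $z<1$, use the prior of Lemma A.3 with constant $Z$. If $z\ge1$, let $Z$ name a prior for $p$, selected as follows.

- With probability $1/2$, select the baseline prior.
- Otherwise, draw $j$ uniformly from $\{0,\dots,n-1\}$, and draw $y$ from the baseline law of the first $j$ outcomes of arm 2. Select $\delta_{1/2+2\Delta}\otimes\rho_y'$ if $y$ is typical, and the baseline prior if it is not.

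Fix a rule and let $R$ be its regret. Given $Z$, playing arm 1 does not change the prediction. We can therefore construct the baseline run by first drawing all outcomes of arm 2, with prefixes $y^j$, and then drawing conditionally independent geometric variables $V_j\in\{0,1,\dots,\infty\}$. Here $V_j$ is the number of plays of arm 1 made while the posterior of arm 2 is $\rho_{y^j}$, before arm 2 is played again.

Under the twin of a typical $y^j$, the initial wait has the same conditional law as $V_j$ and is independent of $p_2$. Hence
$$R\ge\frac{\eta\Delta}{2n}\,\mathbb E X,\qquad X=\sum_{j<n}\min\{V_j,T\}\,\mathbf 1\{y^j\text{ is typical}\}.$$

Suppose that $R\le\eta\Delta T/(16n)$. Then $\mathbb EX\le T/8$, so $X\le T/2$ with probability at least $3/4$. By (4), $\sum_{j<n}V_j\le T/2$ with probability at least $1/2$. Since $n\le T/8$, the baseline run then plays arm 2 at least $n$ times. This gives $R\ge\Delta n/4$.

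In either case, (6) and $S\le T/(8n)$ yield
$$R\ge\min\left\{\frac{\eta\Delta T}{16n},\frac{\Delta n}4\right\}\ge\frac{(m+1)z}{4\Delta}\ge\frac{\Lambda_m(\bar T)}{32\kappa\Delta}.\qquad∎$$

## B Proofs for the upper bounds

### B.1 Regret decomposition

We use the notation of Algorithm 1 and usually suppress the time index. Define
$$w_a=\mathbb P_t(A^*=a),\qquad v_a=w_a(1-w_a),$$
$$D_a=\mathbb E_t[p_a\mid A^*=a]-\mathbb E_t[p_a\mid A^*\ne a],$$
with $D_a=0$ if $v_a=0$. The posterior covariance of $p_a$ and $\mathbf 1\{A^*=a\}$ is $v_aD_a$.

For $d>0$, put
$$L(d)=\sum_{t<T}\mathbb E\sum_av_aD_a\mathbf 1\{D_a>G_a,\ d<D_a\le2d\},$$
$$M(d)=\sum_{t<T}\mathbb E\big[G_{A_t}\mathbf 1\{d<G_{A_t}\le2d\}\big].$$
Both vanish for $d\ge1$. Let $B(\delta)=\sum_{i\ge0}\big[L(2^i\delta)+M(2^i\delta)\big]$.

**Lemma B.1.** *For every prior and every $\delta>0$, $\mathrm{Regret}(T)\le2\delta T+B(\delta)$. For every $\Delta$-separated prior, $\mathrm{Regret}(T)\le4B(\Delta/4)$.*

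*Proof.* Let $r=\mathbb E_tp_{A^*}-\mu_g$. Since $A_t$ is independent of $p$ given $H_t$, the conditional regret at time $t$ is $r+\mathbb E_tG_{A_t}$. Because $v_a\le w_a$,
$$r=\sum_a(v_aD_a-w_aG_a)\le\delta\sum_av_a+l_t,\tag{7}$$
where
$$l_t=\sum_av_aD_a\mathbf 1\{D_a>\max(G_a,\delta)\}.$$
Also $G_{A_t}\le\delta+e_t$, where $e_t=G_{A_t}\mathbf 1\{G_{A_t}>\delta\}$. The first claim follows from $\sum_av_a\le1$ and $\sum_{t<T}\mathbb E[l_t+e_t]=B(\delta)$.

Now suppose the prior is $\Delta$-separated and take $\delta=\Delta/4$. We have $r\ge\Delta(1-w_g)$ and $\sum_av_a\le2(1-w_g)$. So (7) gives $r\le r/2+l_t$, that is, $r\le2l_t$.

For $a\ne g$,
$$r+G_a=\mathbb E_t[p_{A^*}-p_a]\ge\Delta w_g\ge\Delta-r.$$
Thus $G_a\le\Delta/4$ implies $r\ge3\Delta/8\ge G_a$. Since $G_g=0$, we get $G_{A_t}\le r+e_t$ in all cases. The conditional regret is therefore at most $4l_t+\mathbb E_te_t$. ∎

### B.2 The cost of overlooking the best arm

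**Lemma B.2.** *Under Algorithm 1, for all $x,d>0$,*
$$L(d)\le2dKxT+\frac{72\,J(x)}d,\qquad\text{where}\quad J(x)=\int_0^1\frac{\min\{K,1/y\}}{\phi(\max\{x,y\})}\,dy.$$

*Proof.* **Step 1: relevant arms are explored.** We claim that
$$D_a>G_a\quad\Longrightarrow\quad\mathbb P_t(A_t=a)\ge\phi(v_a).\tag{8}$$
The greedy arm has probability at least $1/K$, so the claim holds for $a=g$. It also holds when $m=0$, since $\phi$ is then constant. Otherwise, condition on whether $A^*=a$ and apply Jensen's inequality:
$$s_a^{2m}\ge v_aD_a^{2m}\left[(1-w_a)^{2m-1}+w_a^{2m-1}\right]\ge v_a(D_a/2)^{2m}.$$
Hence $D_a>G_a$ implies $U_a\ge v_a$, which proves (8).

**Step 2: the potential.** For $v>0$ and $w\in[0,1]$, define
$$\psi(v)=\frac1{v\,\phi(\max\{x,2v/3\})},\qquad f(w)=\int_0^1\big(\min\{w,u\}-wu\big)\,\psi\big(u(1-u)\big)\,du.$$
The function $\psi$ is nonincreasing. The kernel $\min\{w,u\}-wu$ is concave in $w$ and lies between $0$ and $\min\{w,u(1-u)\}$. Thus $f$ is bounded, nonnegative and concave. Its derivative is locally absolutely continuous on $(0,1)$, with $f''(w)=-\psi(w(1-w))$ almost everywhere.

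Let $F_t=\sum_af(w_a)$. Since $\sum_aw_a=1$, the kernels sum to at most $\min\{1,Ku(1-u)\}$. By symmetry, and because $u(1-u)\ge u/2$ for $u\le1/2$,
$$F_0\le2\int_0^{1/2}\frac{\min\{K,2/u\}}{\phi(\max\{x,u/3\})}\,du\le6J(x).\tag{9}$$

**Step 3: its decrease.** Conditional on any action, the updated value $w_a'$ has mean $w_a$. By concavity, no action increases any $f(w_a)$ in expectation.

Suppose that arm $a$ is played, with $D_a>0$ and $v_a\ge x$. Then $0<\mu_a<1$, and Bayes' rule gives
$$w_a'=\begin{cases}w_a+v_aD_a/\mu_a&\text{with probability }\mu_a,\\ w_a-v_aD_a/(1-\mu_a)&\text{with probability }1-\mu_a.\end{cases}$$
Both jumps have size at least $b=v_aD_a/2$. By concavity, the expected new value of $f$ is at most $\frac12[f(w_a-b)+f(w_a+b)]$.

On $[w_a-b,w_a+b]$, we have $u(1-u)\le v_a+b\le3v_a/2$. The expected decrease is therefore at least
$$\frac{b^2}2\,\psi(3v_a/2)=\frac{v_aD_a^2}{12\,\phi(v_a)}.$$
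Combining this with (8) gives
$$F_t-\mathbb E_tF_{t+1}\ge\frac1{12}\sum_av_aD_a^2\,\mathbf 1\{D_a>G_a,\ v_a\ge x\}.$$

Take expectations, sum over $t$, and use (9). Since $D_a\le D_a^2/d$ when $D_a>d$, the terms of $L(d)$ with $v_a\ge x$ total at most $72J(x)/d$. The other terms total at most $2dKxT$. ∎

### B.3 Decay of posterior moments

**Lemma B.3.** *Let $m\ge1$ and $\gamma\ge2m$, and let $j\ge1$ be an integer. For every arm $a$ and time $t$,*
$$\mathbb E\big[s_{t,a}^\gamma\mathbf 1\{N_{t,a}\ge j\}\big]\le2(\gamma/j)^{\gamma/2}.$$
*Moreover,*
$$\sum_{t\ge0}\mathbb E\big[s_{t,a}^\gamma\mathbf 1\{A_t=a,\ N_{t,a}=j\}\big]\le2(\gamma/j)^{\gamma/2}.$$

*Proof.* Let $\bar Y$ be the average of $Y_{a,1},\dots,Y_{a,j}$. It is determined by $H_t$ on the event $N_{t,a}\ge j$. On that event, the triangle inequality and Jensen's inequality give
$$s_{t,a}^\gamma\le2^\gamma\,\mathbb E_t|p_a-\bar Y|^\gamma.$$
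So the first quantity is at most $2^\gamma\mathbb E|p_a-\bar Y|^\gamma$. The same holds for the second, because its events are disjoint and $A_t$ is independent of $p$ given $H_t$.

Integrating Hoeffding's bound $\mathbb P(|p_a-\bar Y|>u)\le2e^{-2ju^2}$ gives
$$\mathbb E|p_a-\bar Y|^\gamma\le2\,\Gamma(\gamma/2+1)(2j)^{-\gamma/2}\le2\left(\frac\gamma{4j}\right)^{\gamma/2},$$
where we used $\Gamma(u+1)\le u^u$ for $u\ge1$. ∎

### B.4 Proof for the upper bound in Theorem 3.1

First suppose that $m\le\log T$. Use rule (2), with $z=T^{1/(m+2)}$, and let $d<1$.

For $x>0$ and $y<1$,
$$\frac1{\phi(\max\{x,y\})}\le K+\frac Tz\mathbf 1\{y<z^{-m}\}.$$
Since $T=z^{m+2}$, this gives $J(x)\le K(1+\log K)+Kz$. Letting $x\to0$ in Lemma B.2 yields
$$L(d)\le\frac{72K(1+\log K+z)}d.$$

To bound $M(d)$, we count the plays of an arm $a$ made while $G_a>d$. The second branch of (2) contributes at most $z$ such plays in expectation.

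A play in the first branch requires $m\ge1$ and $s_a^2\ge d^2/(4z)$. Put $b=16mz/d^2$. Apply the second part of Lemma B.3 with $\gamma=4m$, together with Markov's inequality. For $j\ge1$, the probability that the $(j+1)$th play of $a$ occurs and is of this kind is at most $2(b/j)^{2m}$. The expected number of these plays is therefore at most
$$b+2+\sum_{j>b+1}2(b/j)^2\le3b+2\le4b.$$
Hence
$$M(d)\le2dK(z+4b)\le\frac{128K(m+1)z}d.$$

Sum over $d=2^i\Delta/4$ and apply Lemma B.1:
$$R_\pi(T)\le C\,\frac K\Delta\big[(m+1)z+\log K\big].\tag{10}$$
We have $\log K\le\log T\le\Lambda_m(T)$ and $(m+1)z\le\Lambda_m(T)+m+2\le C\Lambda_m(T)$. This proves the bound when $m\le\log T$.

If $m>\log T$, use the rule for $\lfloor\log T\rfloor$, whose inputs are determined by $P^\tau_t$. Then $z\le e$, so (10) is at most $C(K/\Delta)\log T\le C(K/\Delta)\Lambda_m(T)$. ∎

### B.5 Proof for Theorem 3.3(b)

Use rule (3). For $d<1$, set
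$$u=1+Td^2,\qquad z=u^\alpha,\qquad x=u^{\alpha-1},\qquad\gamma=2m\beta.$$
By (1),
$$x^{1-\beta}=z,\qquad z^{-\gamma/2}=x,\qquad Tx\le z/d^2,\qquad2m\le\gamma\le4m.$$

Since $1/\phi(y)\le K+y^{-\beta}$,
$$J(x)\le K(1+\log K)+K\int_0^\infty\max\{x,y\}^{-\beta}dy=K(1+\log K)+\frac{Kz}\alpha.$$
We have $1/\alpha\le2m+1$, so Lemma B.2 gives
$$L(d)\le \frac{CK(mz+\log K)}d.$$

An arm with $G_a>d$ is played with probability at most $(2s_a/d)^\gamma$. Let $j=\lceil4\gamma z/d^2\rceil$. By the first part of Lemma B.3, the expected number of plays of $a$ made while $G_a>d$ is at most
$$j+2T\left(\frac{4\gamma}{jd^2}\right)^{\gamma/2}\le j+2Tx\le\frac{(4\gamma+3)z}{d^2}.$$
Thus $M(d)\le CKmz/d$.

For $d=2^i\delta$, we have $z\le4^{i\alpha}(1+T\delta^2)^\alpha$. Since $2\alpha\le3-\sqrt5<1$, the sum over $i$ converges uniformly in $m$, and
$$B(\delta)\le C\,\frac K\delta\big[m(1+T\delta^2)^\alpha+\log K\big].$$
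Taking $\delta=\Delta/4$ in Lemma B.1 proves the bound for separated priors.

For an arbitrary prior, put $u_0=(Km)^\beta+K\log K$ and $\delta=\sqrt{u_0/T}$. Then $u_0\ge1$ and $Km\,u_0^\alpha\le u_0$, so $B(\delta)\le Cu_0/\delta$. Lemma B.1 gives
$$\mathrm{Regret}(T)\le2\delta T+\frac{Cu_0}\delta\le C\sqrt{Tu_0}.\qquad∎$$
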